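# The Price of Noise for Identical Binary Quantizers in Distributed Estimation: A Linear–Quadratic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** With identical one-bit quantizers and a parameter in $[-1,1]$, the minimax Cramér–Rao bound (CRB) is at least its noiseless value $4/\pi^2$. We study how closely this limit can be approached as the standard deviation $\sigma$ of the noise tends to zero, for every symmetric unimodal noise shape of finite variance. There are two cases. If the truncated square $x_+^2$ is the convolution of the noise density with a nonnegative measure, the excess over $4/\pi^2$ is $O(\sigma^2)$, and the exponent cannot be raised. Otherwise the excess is $\Theta(\sigma)$, and this order is attained by an explicit quantizer that depends only on $\sigma$. The first case requires bounded noise whose characteristic function has only real zeros. For example, a sum of up to three independent uniform variables costs $\Theta(\sigma^2)$, a sum of four or more costs $\Theta(\sigma)$, and cosine noise costs nothing at an infinite sequence of noise levels.

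**Index Terms:** Minimax CRB, probabilistic quantization, distributed estimation, nonnegative deconvolution.

## I. Introduction

Suppose that $N$ sensors observe
$$X_i=\theta+W_i,\qquad 1\le i\le N,$$
where $\theta\in[-1,1]$ is unknown and the $W_i$ are independent with density $f$. Each sensor sends one bit over an error-free link to a fusion center that knows $f$. If all sensors use the same rule, the estimation error stays above a positive floor even when the observations are noiseless. This paper asks how much a small amount of noise adds to that floor.

### A. Identical one-bit quantizers

A quantizer is a measurable function $\gamma:\mathbb R\to[0,1]$, where $\gamma(x)$ is the probability of sending a one after observing $x$. Its response is the continuous function
$$g(\theta)=\mathbb E\,\gamma(\theta+W).$$
Following Kar, Chen and Varshney [1], we call $\gamma$ *admissible* if $g$ is increasing on $(-1,1)$, and *antisymmetric* if $\gamma(x)+\gamma(-x)=1$.

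### B. Performance metric

The Fisher information of one bit is $I(\theta)=g'(\theta)^2/[g(\theta)(1-g(\theta))]$. The maximum CRB and the minimax CRB are
$$\phi(\gamma,f)=\operatorname*{ess\,sup}_{|\theta|<1}\frac1{I(\theta)},\qquad \phi(f)=\inf_{\gamma\text{ admissible}}\phi(\gamma,f).$$
The essential supremum lets us state lower bounds without smoothness assumptions. All the quantizers we construct have continuously differentiable responses.

### C. Previous work

Papadopoulos, Wornell and Oppenheim [3] showed that a threshold needs dithering at high signal-to-noise ratio (SNR). Chen and Varshney [2] proved that $\phi(f)\ge4/\pi^2$ and studied the pairs of noise and quantizer that give equality. Equality requires the response
$$g_0(\theta)=\tfrac12\left(1+\sin\tfrac{\pi\theta}2\right),\qquad|\theta|\le1,$$
which the Sine Quantizer provides in the absence of noise. Vempaty et al. [4] recover a quantizer from a desired response by Fourier deconvolution, when the result is a valid quantizer. They also determine when a threshold attains the limit.

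The closest work is [1]. It shows that, under a fourth-moment condition, the maximum CRB of the Sine Quantizer stays above $8/\pi^2$ as the noise vanishes. It then optimizes antisymmetric unit-support piecewise-linear (AUPL) quantizers numerically for each density. Its authors leave the performance limit for finite-variance noise open, and they list the dependence of their design on the density as a drawback. Later work on one-bit mean estimation [5]–[7] allows nonidentical or adaptive rules, to which the floor does not apply.

We are not aware of a published rate for the approach of $\phi(f)$ to $4/\pi^2$. Here we determine its exponent for every symmetric unimodal shape of finite variance. The lower bounds cover all admissible quantizers, so they limit every refinement of the AUPL design. The upper bounds are attained by antisymmetric quantizers.

## II. Main Results

We write $x_+=\max(x,0)$ and use $C$ for constants that may change from line to line.

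**Definition 1.** A *noise shape* is an even density $f$ of unit variance that is nonincreasing on $(0,\infty)$. With $f_\sigma(w)=\sigma^{-1}f(w/\sigma)$, its *excess* is
$$\mathcal E(\sigma)=\phi(f_\sigma)-4/\pi^2 .$$

**Definition 2.** A shape $f$ is *transparent* if there is a nonnegative, locally finite measure $\Gamma$ on $\mathbb R$ with
$$(\Gamma*f)(x)=x_+^2\quad\text{for almost every }x.\tag{1}$$

Near $\theta=-1$ the ideal response $g_0$ grows like $(\theta+1)^2$. Transparency says that this growth can be reproduced through the noise without negative probabilities. It can be tested on the transform $M(s)=\int e^{sw}f(w)\,dw$.

**Lemma 1** *(Structure of transparent shapes).* A shape is transparent if and only if it has bounded support $[-a,a]$ and $1/(s^3M(s))$ is completely monotone on $(0,\infty)$. In that case:

1. $\Gamma$ is carried by $[a,\infty)$, satisfies $\Gamma([x-1,x+1])\le C(1+x^2)$, and has Laplace transform $2/(s^3M(s))$ for $\operatorname{Re}s>0$.
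2. $M(s)=\prod_{k\ge1}(1+s^2/\omega_k^2)$ with real $\omega_k>\pi/(2a)$ and $\omega_k\ge k/C$. Also $|M(1+it)|\ge|1+it|^{-3}$ for real $t$.
3. $s^3e^{-as}M(s)$ is nondecreasing on $(0,\infty)$, and $a\le\sqrt{12}$.

The proof is in Appendix A. By part 2, the characteristic function has only the real zeros $\pm\omega_k$. This is known in statistical mechanics as the Lee–Yang property [9].

Our first bound uses only the second moment of the noise. Put
$$\alpha=\frac{\pi}{2+9\sigma},\qquad\tau=\alpha\sigma,\qquad
S(t)=\begin{cases}\sin t/\cos2\tau,&|t|\le\pi/2-2\tau,\\ \operatorname{sign}t,&\text{otherwise,}\end{cases}$$
and define the *Clipped Sine Quantizer* by $\gamma_\sigma(x)=\frac12(1+S(\alpha x))$.

**Theorem 1** *(One quantizer for all densities).* For every $\sigma>0$ and every noise density $f$ with $\mathbb EW^2\le\sigma^2$, the quantizer $\gamma_\sigma$ is admissible and
$$\phi(\gamma_\sigma,f)\le\frac4{\pi^2}\left(1+\frac{9\sigma}2\right)^2.$$

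The proof is in Appendix B. Tailoring the quantizer to the density can therefore improve on $\gamma_\sigma$ by at most the factor $(1+9\sigma/2)^2$. The main theorem says exactly when the linear term can be removed.

**Theorem 2** *(Dichotomy).* Let $f$ be a noise shape.

(a) If $f$ is not transparent, there are $c,C>0$ such that, for all sufficiently small $\sigma$,
$$c\,\sigma\le\mathcal E(\sigma)\le C\sigma .$$

(b) If $f$ is transparent, there is $C$ such that, for all sufficiently small $\sigma$,
$$\mathcal E(\sigma)\le C\sigma^2,$$
and an antisymmetric quantizer achieves this bound. Moreover, for every $k$ and every $\sigma\le1/a$,
$$\mathcal E(\sigma)\ge\frac{\pi^2\,\sigma^2\,|\cos(\omega_k/\sigma)|}{16\,\omega_k^2\,(5+2\pi a\omega_k)}.\tag{2}$$
In particular, $0<\limsup_{\sigma\to0}\mathcal E(\sigma)/\sigma^2<\infty$.

Thus an excess that is $o(\sigma)$ along even one sequence $\sigma\to0$ is $O(\sigma^2)$ along all of them, and no shape has excess $o(\sigma^2)$.

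The upper bound in (a) follows from Theorem 1. Both lower bounds are proved in Appendix C. The next section gives the upper bound in (b).

## III. Quantizer Design for Transparent Noise

Let $f$ be transparent. In this section and in Appendices D and E, we rescale so that its support is $[-1,1]$, and denote its variance by $v$. Parts 1 and 2 of Lemma 1 still hold. Put $q(x)=x^2-v$, so that $q*f=x^2$.

The measure $\Gamma$ is the right design at an endpoint of the parameter range. It cannot be used as it stands, because it may have atoms and its oscillations need not match those coming from the other endpoint. We remove the oscillations gradually, starting with the highest frequencies.

*Smoothing.* Fix a smooth even density $\kappa$ supported in $[-1,1]$, with variance $v_\kappa$. For $j\ge0$ let
$$\delta_j=4^{-j},\quad\kappa_j(x)=\delta_j^{-1}\kappa(x/\delta_j),\quad\Gamma_j=\Gamma*\kappa_j,\quad D_j=\Gamma_j-\Gamma_{j-1},$$
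where $\Gamma_{-1}=q$. For $j\ge0$, the function $\Gamma_j$ is smooth, vanishes on $(-\infty,0]$, and satisfies
$$0\le\Gamma_j\le C\frac{1+x^2}{\delta_j},\qquad|\Gamma_j'|\le C\frac{1+x^2}{\delta_j^2},\qquad(\Gamma_j*f)(x)=x^2+v_\kappa\delta_j^2\quad(x\ge\delta_j).\tag{3}$$

The next lemma controls the error made when $D_j$ is multiplied by a slowly varying function. Write $f^{[n]}(w)=w^nf(w)$.

**Lemma 2** *(Cancellation).* For $n\ge1$, $j\ge0$ and $x\ge2$,
$$|(D_j*f^{[n]})(x)|+|(D_j*f^{[n]})'(x)|\le C_n\,\delta_j^{9/10}x^{n-1}.$$

The proof, in Appendix D, rests on the location of the zeros of $M$.

*Blending.* Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a small constant $\varepsilon$ and a large parameter $R$, let
$$L_j=2^{-j}\varepsilon R,\qquad\chi_j(x)=\chi(x/L_j).$$
Choose $J$ so that $L=L_J$ lies in $[R^{1/10},2R^{1/10})$, and set
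$$P=q+\sum_{j=0}^J\chi_jD_j=(1-\chi_0)q+\sum_{j=0}^{J-1}(\chi_j-\chi_{j+1})\Gamma_j+\chi_J\Gamma_J.\tag{4}$$
The last expression is a convex combination in which $\Gamma_j$ occurs only for $x\le2L_j$. Since $L_j^2/\delta_j=\varepsilon^2R^2$, (3) gives
$$0\le P(x)\le C_0\varepsilon^2R^2\qquad(x\le2\varepsilon R),$$
with $C_0$ independent of $\varepsilon$. Fix $\varepsilon\le1/10$ with $2C_0\varepsilon^2\le1$. From now on, constants may depend on $f,\kappa,\chi,\varepsilon$, but not on $R$, $j$ or $x$.

*Target response.* We give the target a small surplus of information to absorb the blending errors. For $x\ge0$ define
$$r(x)=R^{-3/2}\max(x,L)^{-1/2},\qquad b=1+r(0),$$
$$\rho(x)=\chi_J(x)\left[\frac b{\sqrt{1-b^2x^2/R^2}}-1\right]+(\chi_0-\chi_J)(x)\,r(x),$$
$$\psi(x)=x+\int_0^x\rho,\qquad G(x)=\sin^2\frac{\psi(x)}R,\qquad Q=G-\frac v2G''.$$
The first term of $\rho$ is read as zero where $\chi_J=0$. On $[0,L]$ we have $R^2G=b^2x^2$ and $R^2Q=b^2q$.

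*The quantizer.* Let $A=b^2$ for $x\le L$ and $A=R^2Q/q$ for $x\ge2$. The two definitions agree on the overlap. Define $x_*$ by $\psi(x_*)=\pi R/4$, and put
$$\gamma(x)=\begin{cases}A(x)P(x)/R^2,&x\le x_*,\\1-\gamma(2x_*-x),&x>x_*.\end{cases}\tag{5}$$

**Proposition 1** *(Information of the blended quantizer).* For large $R$, (5) takes values in $[0,1]$, and $x_*=\pi R/4-O(1/R)$. The response $g=\gamma*f$ satisfies
$$\frac{g'}{\sqrt{g(1-g)}}\ge\frac2R\left(1-\frac C{R^2}\right)\quad\text{on }[1/R,\;2x_*-1/R].$$

The proof is in Appendix E.

The interval in Proposition 1 has length at least $\pi R/2-C_1/R$ for some $C_1>0$. In the present units, the parameter range has length $\ell=2/(a\sigma)$. It fits inside that interval if we center it at $x_*$ and take $R=2\ell/\pi+C_1/\ell$. In the original units, the resulting antisymmetric quantizer has maximum CRB at most
$$(R/\ell)^2(1+CR^{-2})=4/\pi^2+O(\sigma^2).$$
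This proves the upper bound in Theorem 2(b).

## IV. Illustrative Examples

The derivations for Examples 2–4 are in Appendix F.

*Example 1: Wide support.* By Lemma 1, no shape is transparent if its support extends beyond $\sqrt{12}$ standard deviations. All such shapes, including the Gaussian and Laplacian shapes studied in [1], have $\mathcal E(\sigma)=\Theta(\sigma)$. For them, no design improves the order achieved by the Clipped Sine Quantizer.

*Example 2: Sums of uniform variables.* Let the noise be a sum of $n$ independent centered uniform variables, whose widths need not be equal. Then
$$\mathcal E(\sigma)=\Theta(\sigma^2)\quad(n\le3),\qquad\mathcal E(\sigma)=\Theta(\sigma)\quad(n\ge4).$$
These sums, and the zeros of their characteristic functions, are familiar from dither theory [8]. The density for $n=3$ has finite Fisher information, so the quadratic rate does not require an irregular observation model.

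*Example 3: Nearly flat densities.* Every shape supported on $[-a,a]$ with $f(0+)\le\frac53f(a-)$ is transparent. A Gaussian truncated at one standard deviation is an instance, since $\sqrt e<5/3$. A Gaussian truncated at four standard deviations falls under Example 1.

*Example 4: Cosine noise.* Let the noise have density $\frac\pi{4h}\cos\frac{\pi w}{2h}$ on $[-h,h]$, with $h\le1$. The minimax CRB equals $4/\pi^2$ if and only if $h=1/n$ for an odd integer $n$.

The case $n=1$ is the known optimal pairing of cosine noise with a threshold; see [2], [4]. For odd $n\ge3$, put
$$\lambda=\frac{1-n^{-2}}{\cos(\pi/2n)},\qquad p(y)=\frac12\left(1-\lambda\cos\frac{\pi y}2\right).$$
Write $y=x+1=t+2k/n$ with $|t|\le1/n$ and $k\in\{0,\dots,n\}$. An optimal quantizer on the range of the observations is
$$\gamma(x)=p(y)-(-1)^kp(t).\tag{6}$$
By Theorem 2, the cosine shape is transparent. Its excess is not monotone in $\sigma$, and the oscillating factor in (2) cannot be dropped.

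## V. Conclusion

For symmetric unimodal noise of finite variance, the high-SNR excess of identical binary quantizers has exponent one or two, and the deconvolution problem (1) decides which. In the linear case, a closed-form quantizer that uses only the variance is order-optimal.

Some questions remain. The lower constant in Theorem 2(a) comes from a compactness argument and is not explicit, and we have not shown that $\mathcal E(\sigma)/\sigma$ converges in that case. We do not claim that the constant $9/2$ in Theorem 1 is optimal. Finally, Theorem 1 frees only the sensors from knowing the density; the fusion center still needs it to invert $g$.

## Appendix A: Proof of Lemma 1

Assume (1), and let $a\le\infty$ be the half-width of the support of $f$. If $y$ is in the support of $\Gamma$, then $\Gamma*f>0$ on $(y-a,y+a)$. Hence $a<\infty$ and $y\ge a$. The local mass bound follows from (1), because $f$ is bounded below near the origin. Taking Laplace transforms in (1) gives
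$$M(s)\int e^{-sx}\,\Gamma(dx)=2/s^3,\qquad\operatorname{Re}s>0.\tag{7}$$
This proves part 1.

By Bernstein's theorem [11, §XIII.4], a function on $(0,\infty)$ is completely monotone exactly when it is the Laplace transform of a nonnegative measure on $[0,\infty)$. Together with (7) and uniqueness of Laplace transforms, this gives the stated equivalence.

By (7) and evenness, $M$ has no zeros off the imaginary axis. Positivity of $\Gamma$ gives $|s^3M(s)|\ge M(1)\ge1$ on $\operatorname{Re}s=1$. Since $|M(s)|\le e^{a|\operatorname{Re}s|}$, Hadamard's theorem applied to $M(\sqrt z)$ gives the product formula, and Jensen's formula gives $\omega_k\ge k/C$ for the zeros in increasing order. The product is infinite because $M$ is nonconstant and bounded on the imaginary axis. For $0\le\omega\le\pi/(2a)$ we have $\int\cos(\omega w)f(w)\,dw>0$. This proves part 2.

The function $2e^{as}/(s^3M(s))=\int e^{-s(x-a)}\Gamma(dx)$ is nonincreasing. Taking its logarithmic derivative and using $\sum_k2\omega_k^{-2}=M''(0)=1$, we get
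$$a\le\frac3s+\sum_k\frac{2s}{s^2+\omega_k^2}\le\frac3s+s.$$
The choice $s=\sqrt3$ completes part 3. ∎

## Appendix B: Proof of Theorem 1

Note that $\alpha=\pi/2-9\tau/2$ and $\tau<\pi/9$. Put $\lambda=1/\cos2\tau$ and $K=(\lambda-1)/\tau^2$. Then $\lambda<2$ and $K\ge2$.

Fix $|\theta|\le1$ and let $t=\alpha\theta$. We claim that, except at the two corners of $S$,
$$S(t+z)\sin t+S'(t+z)\cos t\ge\lambda-Kz^2.\tag{8}$$

If $|t+z|<\pi/2-2\tau$, the left side is $\lambda\cos z\ge\lambda-\lambda z^2/2$, so (8) holds.

If $\pm(t+z)>\pi/2-2\tau$, put $y=\pi/2\mp t$, so that $y\ge9\tau/2$. The left side is $\cos y\ge1-y^2/2$. Also $|z|\ge y-2\tau\ge5y/9$, so $z^2-\tau^2\ge21y^2/81\ge y^2/4$. The right side is therefore $1-K(z^2-\tau^2)\le1-y^2/2$, and (8) holds again.

Since $\gamma_\sigma$ is Lipschitz and the noise has a density, $g$ is continuously differentiable. Substituting $z=\alpha W$ in (8) and averaging gives
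$$(2g-1)\sin t+\frac{2g'}\alpha\cos t\ge\lambda-K\tau^2=1.$$
As $|t|<\pi/2$, this forces $g'>0$. By Cauchy–Schwarz, $(2g-1)^2+4g'^2/\alpha^2\ge1$, which says $I(\theta)\ge\alpha^2$. ∎

## Appendix C: Proof of the Lower Bounds in Theorem 2

We use the arcsine substitution behind the bound of [2]. Let $\gamma$ be admissible with $\phi(\gamma,f_\sigma)=c^{-2}<\infty$. The function $u=2\arcsin\sqrt g$ is increasing, takes values in $[0,\pi]$, and has $u'\ge c$ almost everywhere. Hence, on $[-1,1]$,
$$u(\theta)=c(\theta+1)+m(\theta),\qquad m\text{ nondecreasing},\qquad0\le m\le\Delta:=\pi-2c.\tag{9}$$
Moreover,
$$\phi(\gamma,f_\sigma)-\frac4{\pi^2}=\frac{\Delta(\pi+2c)}{\pi^2c^2}\ge\frac{8\Delta}{\pi^3}\ge\frac\Delta4.\tag{10}$$
Both arguments below also use the truncation idea of [1, Lemma 1].

*Part (a).* Suppose that $\mathcal E(\sigma_n)=o(\sigma_n)$ along some sequence $\sigma_n\to0$. We show that $f$ is transparent. By (10), there are admissible $\gamma_n$ with $\Delta_n=o(\sigma_n)$ and $c_n\to\pi/2$. Put
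$$B_n(y)=\left(\frac2{c_n\sigma_n}\right)^2\gamma_n(-1+\sigma_ny),\qquad G_n=B_n*f.$$
By (9), $G_n(x)\to x^2$ locally uniformly on $[0,\infty)$. For large $n$, (9) also gives $G_n(x)\le(x+1)^2$ on $[0,2/\sigma_n]$. This bound persists for larger $x$, since $\gamma_n\le1$ and $c_n\ge1$.

Let $B_n^+=B_n1_{[0,\infty)}$. Because $f$ is bounded below near the origin,
$$\int_x^{x+1}B_n^+\le C(1+x^2)\qquad(x\ge0),\tag{11}$$
uniformly in $n$.

When $x$ and $y$ have opposite signs, $f(x-y)\le f(y)$. Therefore
$$0\le G_n-B_n^+*f\le G_n(0)\ \text{ on }[0,\infty),\qquad0\le B_n^+*f\le G_n(0)\ \text{ on }(-\infty,0].$$
Since $G_n(0)\to0$, we get $B_n^+*f\to x_+^2$ locally uniformly on $\mathbb R$.

By (11), a subsequence of the measures $B_n^+(y)\,dy$ converges vaguely to a nonnegative, locally finite measure $\Gamma$. Let $\zeta$ be continuous with support in $[-T,T]$. Then $\zeta*f$ is continuous, and $|(\zeta*f)(y)|\le\|\zeta\|_1f(y-T)$ for $y>T$. By (11), monotonicity of $f$ and finiteness of its variance, the tails of $\int(\zeta*f)B_n^+$ are small uniformly in $n$. Passing to the limit gives
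$$\int(\zeta*f)\,d\Gamma=\int\zeta(x)\,x_+^2\,dx.$$
This holds for every such $\zeta$, which proves (1).

*Inequality (2).* Let $h=a\sigma\le1$ and $\xi=\omega_k/\sigma$, so that $\xi>\pi/2$. By (9), both $g(-1)$ and $1-g(1)$ are at most $\Delta^2/4$.

Define $\tilde\gamma$ and $g^*$ to agree with $\gamma$ and $g$ on $[-1,1]$, to equal $0$ to its left, and to equal $1$ to its right. Let $\tilde g=\tilde\gamma*f_\sigma$. The comparison of densities used in part (a) gives $|\tilde g-g|\le\Delta^2/4$ on $[-1,1]$. It also gives $\tilde g\le\tilde g(-1)\le\Delta^2/2$ to the left of $-1$, and $1-\tilde g\le\Delta^2/2$ to the right of $1$. The functions $\tilde g$ and $g^*$ agree at distance more than $h$ from $\pm1$. Hence
$$\|\tilde g-g^*\|_1\le2h\Delta^2.$$

The distribution $\tilde\gamma'$ has compact support, so the Fourier transform of $\tilde g'=\tilde\gamma'*f_\sigma$ vanishes at $\xi$. Integrating by parts and using $\Delta\le\pi$, we obtain
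$$\left|\int e^{i\xi\theta}\,dg^*\right|\le2\xi h\Delta^2\le2\pi a\omega_k\Delta.$$

On the other hand, $dg^*$ consists of $\frac12\sin u\,(c\,d\theta+dm)$ on $[-1,1]$ and two atoms of total mass at most $\Delta^2/2$. By (9), $|u-\pi(\theta+1)/2|\le\Delta$. So $dg^*$ differs in total variation from $\frac\pi4\cos\frac{\pi\theta}2\,1_{[-1,1]}\,d\theta$ by at most
$$\Delta^2/2+\Delta/2+c\Delta+\Delta/2\le5\Delta.$$
Evaluating the Fourier transform of the latter measure at $\xi$ gives
$$\frac{\pi^2|\cos\xi|}{4\xi^2-\pi^2}\le(5+2\pi a\omega_k)\Delta.$$
Combining this with (10) and taking the infimum over $\gamma$ proves (2). ∎

## Appendix D: Proof of Lemma 2

Let $H_n=(\Gamma-q)*f^{[n]}$ and $\kappa_{-1}=0$. Since $q*\kappa_j=q+v_\kappa\delta_j^2$ for $j\ge0$, the function $D_j*f^{[n]}$ differs from $H_n*(\kappa_j-\kappa_{j-1})$ by a constant of size $O(\delta_j^2)$. It suffices to bound this last convolution and its derivative.

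The two-sided Laplace transform $K_j$ of $\kappa_j-\kappa_{j-1}$ satisfies
$$|K_j(s)|\le C\min(1,\delta_j|s|)\le C(\delta_j|s|)^{9/10}\qquad(|\operatorname{Re}s|\le1,\ |s|\ge1).\tag{12}$$
By (7), $\Gamma*f^{[n]}$ has Laplace transform
$$F_n(s)=2(-1)^n\frac{M^{(n)}(s)}{s^3M(s)}.$$

*The case $n=1$.* The product formula gives $F_1(s)=-4\sum_ks^{-2}(s^2+\omega_k^2)^{-1}$. We invert term by term and subtract $q*f^{[1]}=-2vx$, where $v=2\sum_k\omega_k^{-2}$. This yields
$$H_1(x)=4\sum_k\frac{\sin\omega_kx}{\omega_k^3}\qquad\text{for almost every }x>0.$$
By (12), the convolution and its derivative are at most $C\delta_j^{9/10}\sum_k\omega_k^{-11/10}$ for $x\ge2$. The sum converges by Lemma 1.

*The case $n\ge2$.* We use Landau's lemma [12, §3.9, Lemma α]. It states that if $F$ is analytic and $|F(z)/F(z_0)|<e^B$ on $|z-z_0|\le r_0$, with $B>1$, then
$$\left|\frac{F'(z)}{F(z)}-\sum_{z'}\frac1{z-z'}\right|\le\frac{CB}{r_0}\qquad(|z-z_0|\le r_0/4),$$
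where $z'$ runs over the zeros in $|z'-z_0|\le r_0/2$. By Jensen's formula, there are at most $B/\log2$ such zeros.

Let $0<\operatorname{Re}s\le1$, and let $d(s)$ be the smaller of $1$ and the distance from $s$ to the zeros of $M$. Apply the lemma to $M$ with $z_0=1+i\operatorname{Im}s$ and $r_0=8$. Part 2 of Lemma 1 allows $B=C\log(2+|s|)$. Thus $|M'/M|\le CB/d(s)$ on the disc of radius $d(s)/2$ about $s$, and Cauchy's estimate gives
$$|(M'/M)^{(l)}(s)|\le C_lB/d(s)^{l+1}.$$
The ratio $M^{(n)}/M$ is a sum of products of these derivatives, and in each product the numbers $l+1$ add up to $n$. Therefore
$$|F_n(s)|\le C_n\frac{\log^n(2+|s|)}{|s|^3\,d(s)^n}.\tag{13}$$

For $0<\eta\le1/2$, Laplace inversion on $\operatorname{Re}s=\eta$ therefore converges absolutely. The residue of $2e^{sx}/(s^3M(s))$ at the origin is $q(x)$, so the residue of $e^{sx}F_n(s)$ there is $(q*f^{[n]})(x)$. Consequently
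$$\big(H_n*(\kappa_j-\kappa_{j-1})\big)(x)=\frac1{2\pi i}\int_{\mathcal C}e^{sx}F_n(s)K_j(s)\,ds.$$
Here $\mathcal C$ is the line $\operatorname{Re}s=\eta$, with the segment $|\operatorname{Im}s|\le1$ replaced by the other three sides of the rectangle with corners $\eta\pm i$ and $-1\pm i$. No other pole is crossed, since $\omega_k>\pi/2$. Differentiation in $x$ inserts a factor $s$.

Now take $\eta=1/x$, so that $|e^{sx}|\le e$ on $\mathcal C$. The three sides contribute $O(\delta_j^{9/10})$. For each integer $l\ge1$, only $O(\log(2+l))$ zeros lie within distance one of the part of the line with $l\le|\operatorname{Im}s|\le l+1$, and all lie on the imaginary axis. The integral of $d(s)^{-n}$ over that part is thus at most $C\eta^{1-n}\log(2+l)$. By (12) and (13), the line contributes, to both the function and its derivative, at most
$$C_n\delta_j^{9/10}x^{n-1}\sum_{l\ge1}l^{-11/10}\log^{n+1}(2+l).$$
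The series converges. ∎

## Appendix E: Proof of Proposition 1

*Step 1: Validity of the quantizer.* We have $r(0)\asymp R^{-31/20}$ and $\delta_J\asymp L^2/R^2\asymp R^{-9/5}$. In particular $x^2/R^2\le Cr(x)$ on $[0,2L]$. The function $\rho$ is smooth, and its definition gives, for $x>0$,
$$\rho\ge\chi_0r\ge r-CR^{-2},\qquad|\rho^{(n)}|\le C_nr\,x^{-n},\qquad\int_0^\infty\rho\le C/R.\tag{14}$$
Hence $x_*=\pi R/4-O(1/R)$.

Put $\beta(x)=x^2/R^2+r(x)$ and $V=R^2G-x^2$. By (14), the $n$th derivative of $\psi-x$ is $O(rx^{1-n})$. Also $\sin^2t-t^2$ is $t^4$ times a smooth function, and $A-1=(V-vV''/2)/q$. It follows that, for $n\ge0$ and $2\le x\le R$,
$$|V^{(n)}|\le C_n\beta x^{2-n},\qquad|(A-1)^{(n)}|\le C_n\beta x^{-n}.\tag{15}$$

Uniformly on $[L,R]$, we have $A=(R/x)^2\sin^2(x/R)+o(1)$. So $1/2\le A\le2$ on $(-\infty,R]$ for large $R$. The choice of $\varepsilon$ then gives $0\le\gamma\le1$ for $x\le2\varepsilon R$. For $x\ge2\varepsilon R$ we have $P=q$ and
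$$\frac{AP}{R^2}=Q=\frac12+\frac12\left(1+\frac{2v}{R^2}\right)\sin\frac{2(x-x_*)}R.$$
On $[2\varepsilon R,x_*]$ this is positive, because $A$ and $q$ are, and it is at most $1/2$. Thus (5) is a valid quantizer. The same formula shows that $\gamma$ is smooth and equals $AP/R^2$ up to $x_*+2$.

We now estimate the error $e=R^2(g-G)$ through the quantity $\zeta=|e|/x^2+|e'|/x$.

*Step 2: The range $1/R\le x\le L-1$.* On $(-\infty,L]$ we have $R^2\gamma=b^2\Gamma_J$. Since $1/R\ge\delta_J$, (3) shows that $e$ is the constant $b^2v_\kappa\delta_J^2$. Hence $\zeta\le CR^{-8/5}=o(r)$.

*Step 3: The range $L-1\le x\le x_*$.* With $A_j=A\chi_j$,
$$e=R^2(Q*f-G)+\sum_{j=0}^J(A_jD_j)*f.$$
In the first term, the second-order Taylor terms cancel and the odd moments of $f$ vanish. By (15), this term and its derivative are $O(\beta/x^2)$.

In the sum, Taylor expansion of $A_j(x-w)$ gives
$$(A_jD_j)*f=\sum_{n=0}^{89}\frac{(-1)^n}{n!}A_j^{(n)}\,(D_j*f^{[n]})+T_j .$$
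We treat three kinds of terms.

- *Remainders.* Since $|A_j^{(n)}|\le C_nx^{-n}$, the Taylor remainder and its $x$-derivative are $O(L^{-90})=O(R^{-9})$. By (3), $|D_j|+|D_j'|\le CR^6$ on $[0,R]$. So $\sum_j(|T_j|+|T_j'|)=O(R^{-3}\log R)$.

- *Terms with $n=0$.* By (3) and (4), these add up to
$$v_\kappa A\Big[\sum_{j=0}^{J-1}(\chi_j-\chi_{j+1})\delta_j^2+\chi_J\delta_J^2\Big].$$
Only indices with $L_j/2\le x\le2L_j$ contribute, and for them $\delta_j\le Cx^2/R^2$. The total is $O(x^4/R^4)$, and its derivative is $O(x^3/R^4)$.

- *Terms with $1\le n\le89$.* If $x<L_j$, then $A_j=A$ near $x$. By (15) and Lemma 2, the term and its derivative are $O(\beta\delta_j^{9/10}/x)$, and these bounds sum over $j$ to $O(\beta/x)$. At most two indices satisfy $L_j\le x\le2L_j$. For them, Lemma 2 bounds the term and its derivative by $C\delta_j^{9/10}/x\le C(x/R)^{9/5}/x$. Indices with $x>2L_j$ contribute nothing.

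Adding these estimates gives
$$\zeta\le CR^{-2}(R/x)^{1/5}+Cr/x^2.$$

*Step 4: Absorbing the error.* In the range of Step 3, $r\asymp R^{-2}(R/x)^{1/2}$, and $x\ge L-1\to\infty$. Steps 2 and 3 therefore show that, for every fixed $\vartheta>0$ and all large $R$,
$$\zeta\le\vartheta r+C_\vartheta R^{-2}\quad\text{on }[1/R,x_*].$$
On this interval $R^2G\ge x^2/2$, $1-G\ge1/2$ and $R^2G'\ge x$. So each of $g/G$, $(1-g)/(1-G)$ and $g'/G'$ is $1+O(\zeta)$. Since $G'/\sqrt{G(1-G)}=2(1+\rho)/R$,
$$\frac{g'}{\sqrt{g(1-g)}}\ge\frac2R(1+\rho-C_2\zeta),$$
with $C_2$ an absolute constant. Taking $\vartheta=1/C_2$ and using (14) proves the claim on $[1/R,x_*]$. The other half follows from $g(2x_*-x)=1-g(x)$. ∎

## Appendix F: Derivations for Examples 2–4

*Example 2.* If the half-widths are $a_1,\dots,a_n$, then
$$\frac1{s^3M(s)}=s^{n-3}\prod_{l=1}^n\frac{2a_le^{-a_ls}}{1-e^{-2a_ls}}.$$
For $n\le3$, every factor is completely monotone, so the shape is transparent. Both $\pi/a_1$ and $2\pi/a_1$ are zeros of the characteristic function, and $\max(|\cos t|,|\cos2t|)\ge1/2$ for all $t$. Hence (2) gives $\mathcal E(\sigma)\ge c\sigma^2$.

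For $n\ge4$, $s^3e^{-as}M(s)\to0$ as $s\to\infty$. By part 3 of Lemma 1, the shape is not transparent.

*Example 3.* Rescale so that $a=1$. Unimodality gives $v\le1/3$. Write $f(w)=f(1-)[1+\nu((|w|,1))]$ for $|w|<1$, where $\nu$ is a nonnegative measure on $(0,1)$ of mass $\mu\le2/3$. Then
$$M(s)=\frac{U(s)}{Zs},\qquad U(s)=\sinh s+\int\sinh(st)\,\nu(dt),\qquad Z=1+\int t\,\nu(dt)\le\frac53.$$

We locate the zeros by a classical argument (compare [10]). On the lines $\operatorname{Im}s=(k+\frac12)\pi$, the integral in $U$ has modulus at most $\mu\cosh(\operatorname{Re}s)=\mu|\sinh s|$. It is also smaller than $|\sinh s|$ when $|\operatorname{Re}s|$ is large. By Rouché's theorem, each strip between consecutive lines contains exactly one zero of $U$. This zero is simple, and by symmetry it lies on the imaginary axis.

At a zero $i\omega$ we have $\int\sin(\omega t)\,\nu(dt)=-\sin\omega$. The triangle inequality in the plane gives $\int|\cos\omega t|\,\nu(dt)\le(\mu^2-\sin^2\omega)^{1/2}$. Therefore
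$$|U'(i\omega)|\ge\sqrt{1-\sin^2\omega}-\sqrt{\mu^2-\sin^2\omega}\ge1-\mu.$$

Let $\Gamma(y)$ be the inverse Laplace transform of $2Z/(s^2U(s))$. It is continuous, vanishes for $y\le1$, and satisfies (1). We must show that it is nonnegative.

For $y\ge2$, close the contour to the left along the horizontal lines above, on which $|U|\ge(1-\mu)\cosh(\operatorname{Re}s)$. The residue at the origin is $y^2-v$. Since $\sum_k\omega_k^{-2}=v/2$,
$$\Gamma(y)\ge y^2-v-\frac{4Z}{1-\mu}\sum_k\omega_k^{-2}\ge y^2-11v>0.$$

For $1<y<2$, let $\bar\nu$ be the image of $\nu$ under $t\mapsto1-t$. Then $2e^{-s}U(s)-1$ is the transform of $\bar\nu$ minus a measure carried by $(1,2]$. Expanding the reciprocal of $2e^{-s}U(s)$ in a geometric series gives, for almost every $x\in(0,1)$,
$$\Gamma'(1+x)=4Z\sum_{l\ge0}(-1)^l\,\bar\nu^{*l}([0,x]).$$
The terms decrease in modulus, so the sum is nonnegative. Thus $\Gamma\ge0$ everywhere.

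*Example 4.* The characteristic function of the noise vanishes at $3\pi/(2h)$ and $5\pi/(2h)$. By (2), zero excess forces $3/h$ and $5/h$ to be odd integers. Then $1/h=2(3/h)-5/h$ is an odd integer.

Conversely, for $h=1$ the threshold at zero has response $g_0$. Let $h=1/n$ with $n\ge3$ odd. For even $k$, (6) equals $\frac\lambda2(\cos\frac{\pi t}2-\cos\frac{\pi y}2)$, which is nonnegative because $|t|\le|y|\le2$. For odd $k$, it equals
$$1-\lambda\cos\frac{\pi k}{2n}\cos\frac{\pi(y+t)}4\ge1-\lambda\cos\frac\pi{2n}=\frac1{n^2}.$$
The substitution $(t,k)\mapsto(-t,n-k)$ shows that $\gamma$ is antisymmetric, so $\gamma\le1$ as well.

The characteristic function at $\pi/2$ equals $1/\lambda$. Hence $\mathbb E\,p(\theta+1+W)=g_0(\theta)$, and in particular $\mathbb E\,p(W)=0$.

It remains to show that the second term of (6) averages to zero. As functions of $y$, both $(-1)^kp(t)$ and $\cos\frac{n\pi(y-y_0)}2$ change sign under a shift by $2/n$, so their product has period $2/n$. For $y_0=\theta+1$, the average of the second term is therefore
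$$\frac{n\pi}4\int_{-1/n}^{1/n}p(t)\cos\frac{n\pi(t-y_0)}2\,dt=\cos\frac{n\pi y_0}2\;\mathbb E\,p(W)=0,$$
where we used that $p$ is even. Thus $g=g_0$ on $[-1,1]$. ∎

## References

[1] S. Kar, H. Chen, and P. K. Varshney, "Optimal identical binary quantizer design for distributed estimation," *IEEE Trans. Signal Process.*, 2012; arXiv:1205.6907.

[2] H. Chen and P. K. Varshney, "Performance limit for distributed estimation systems with identical one-bit quantizers," *IEEE Trans. Signal Process.*, vol. 58, no. 1, pp. 466–471, 2010.

[3] H. C. Papadopoulos, G. W. Wornell, and A. V. Oppenheim, "Sequential signal encoding from noisy measurements using quantizers with dynamic bias control," *IEEE Trans. Inf. Theory*, vol. 47, no. 3, pp. 978–1002, 2001.

[4] A. Vempaty, H. He, B. Chen, and P. K. Varshney, "On quantizer design for distributed Bayesian estimation in sensor networks," arXiv:1407.7152, 2014.

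[5] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," arXiv:1901.03403, 2019.

[6] R. Kumar and S. Vatedka, "One-bit distributed mean estimation with unknown variance," arXiv:2501.18502, 2025.

[7] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff," arXiv:2609.08564, 2026.

[8] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 805–812, 1993.

[9] C. M. Newman, "Inequalities for Ising models and field theories which obey the Lee–Yang theorem," *Comm. Math. Phys.*, vol. 41, pp. 1–9, 1975.

[10] G. Pólya, "Über die Nullstellen gewisser ganzer Funktionen," *Math. Z.*, vol. 2, pp. 352–383, 1918.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[12] E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford Univ. Press, 1986.
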